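\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[english]{babel}

\newcommand{\mF}{\mathcal{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Rem}[Thm]{Remark}

\title{Consuming a Deterministic Income under an Exponential
Cox--Ingersoll--Ross Discounting Factor: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A household with income $x+\mu t$, $\mu>0$, maximises its expected discounted
consumption. The discounting factor is $e^{-r_t}$, where
$\md r_t=(ar_t+b)\md t+\delta\sqrt{r_t}\md W_t$ and $a,b,\delta>0$. Eisenberg
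and Mishura found the value function and showed that it is optimal to spend
everything while $r_t$ does not exceed a constant barrier, and to wait
otherwise. The barrier is infinite if $\delta^2\le 2a$.
\\We give a short proof of this result, including the formulas for the value
function and the Hamilton--Jacobi--Bellman equation. Each unit of money is
treated separately, and one chain of inequalities gives optimality for all
values of the parameters.
\vspace{6pt}
\\{\bf Key words:} Cox--Ingersoll--Ross process, consumption, barrier strategy,
optimal stopping, Hamilton--Jacobi--Bellman equation.
\\{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 60G40.
\end{abstract}

\section{Introduction}
\subsection{General Introduction}
The worth of a stream of payments depends on the way it is discounted. As long
as the discounting factor decreases in time, a household that values money
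linearly has no reason to postpone its spending. Once the factor fluctuates,
saving for a better moment may pay off, and the timing of consumption becomes a
singular control problem.

Eisenberg \cite{eis} solves such a problem for a deterministic income and an
Ornstein--Uhlenbeck short rate. Bandini et al.\ \cite{bdfg} treat dividends
paid from a Brownian surplus under a mean-reverting Cox--Ingersoll--Ross (CIR)
short rate, by means of a two-dimensional stopping problem. In the model of
Eisenberg and Mishura \cite{em}, a CIR process drifting to infinity is itself
the exponent of the discounting factor. Their main result
\cite[Theorem 2.5]{em} and its low-volatility counterpart
\cite[Theorem 2.1]{em} give the optimal strategy and the value function for a
deterministic income, linear in time. These two theorems are our subject. We do
not discuss the Brownian surplus considered in \cite[Section 2.4]{em}.

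The proof in \cite{em}, which is the only one we know of, constructs a
candidate and verifies it. Three boundary value problems are solved and
identified with functionals of hitting times. The barrier is located through a
Riccati equation, and the two parts of the candidate are pasted together
smoothly. Finally, the change-of-variable formula of Peskir \cite{peskir} is
applied to the pair formed by the CIR process and the controlled surplus, and
the time horizon is sent to infinity.

In the present paper, we ask instead when each single unit of money should be
spent. The reward is linear, so all units face the same one-dimensional
stopping problem and differ only in their arrival times. The barrier strategy
solves this problem for all of them at once. The controlled surplus never
enters the argument. Hence there is no It\^o formula in two variables, no
separate treatment of lump sums, and no terminal term involving an unbounded
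surplus. One substitution in an integral replaces the Riccati equation, and one
explicit integral over the half-line replaces the inhomogeneous boundary value
problems and the pasting. The Hamilton--Jacobi--Bellman (HJB) equation and the
formulas of \cite{em} are read off at the end. The distribution of $r_t$ is not
needed, and it does not matter whether the process can reach zero.

The ideas we combine are classical. The link between monotone control and
optimal stopping is developed by Karatzas and Shreve \cite{ks}. Describing a
control by the times at which it passes the individual levels is the method of
El Karoui and Karatzas \cite{ekk} and of Baldursson and Karatzas \cite{bk}.
Bank \cite{bank} studies controls bounded by a supply that grows in time. Our
function $u$ has the form familiar from one-dimensional stopping theory, see
Dayanik and Karatzas \cite{dk}, and our function $w$ is given by the usual
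Green function formula, see \cite[Chapter II]{bs}. The equation for the barrier
is that of \cite{em}, rewritten. We use no result of these works in the proofs.
Our contribution is the short route to the theorem.

The next subsection collects two facts about the CIR process. Section 2
contains the model, the theorem and its proof. Three routine calculations are
carried out in the appendix, Section \ref{app}.

\subsection{Preliminaries}
Let $W$ be a standard Brownian motion, $\{\mF_t\}$ its filtration with the
usual augmentation, and $\R_+=[0,\infty)$. For $a,b,\delta>0$, the equation
\[
\md r_t=(ar_t+b)\md t+\delta\sqrt{r_t}\md W_t,\qquad r_0=r\in\R_+,
\]
has a unique strong solution. It is a continuous, non-negative and
non-exploding Markov process, see \cite[Chapter IV, Section 8]{iw}. We write
$\mP_r$ and $\mE_r$ to indicate the starting point, and we put
\[
\alpha:=\frac{2a}{\delta^2},\qquad \beta:=\frac{2b}{\delta^2},\qquad
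\gamma:=\min\{\alpha,1\}.
\]
The generator of $\{r_t\}$ is
\[
\mA f(r):=(ar+b)f'(r)+\frac{\delta^2r}2f''(r)
=\frac{\delta^2}2\Big(rf''(r)+(\alpha r+\beta)f'(r)\Big).
\]

\begin{Lem}\label{lem:inf}
Almost surely, $r_t\to\infty$ as $t\to\infty$.
\end{Lem}

Accordingly, we let $r_\infty:=\infty$ and $e^{-r_\infty}:=0$. The second fact
is Dynkin's formula for stopping times that may be infinite. At a jump of $f''$
we use the left-hand value.

\begin{Lem}\label{lem:dynkin}
Let $f\in\mathcal C^1(\R_+)$ have a piecewise continuously differentiable
derivative. Suppose that $\mA f\le0$ and $f(\infty):=\lim_{r\to\infty}f(r)=0$.
Then, for every stopping time $T$ with values in $[0,\infty]$,
\[
\mE_r\big[f(r_T)\big]=f(r)+\mE_r\Big[\int_0^T\mA f(r_t)\md t\Big].
\]
\end{Lem}

Both lemmas are proved in Section \ref{app}.

\section{Main Results}
Fix $\mu>0$ and an initial capital $x\ge0$. The accumulated consumption
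$C=\{C_t\}$ is called an admissible strategy if it is adapted, non-decreasing
and satisfies $0\le C_t\le x+\mu t$ for all $t$. By $\md C$ we mean the measure
on $\R_+$ that gives mass $C_{t+}$ to $[0,t]$. Thus a lump sum at time zero is
counted, and no one-sided continuity of $C$ is required. The return function
and the value function are
\[
V^C(r,x):=\mE_r\Big[\int_{[0,\infty)}e^{-r_t}\md C_t\Big],\qquad
V(r,x):=\sup_{C\text{ admissible}}V^C(r,x).
\]
In \cite{em}, strategies are adapted to the filtration generated by $\{r_t\}$.
The optimal strategy below has this property, so both filtrations lead to the
same result. The HJB equation of the problem reads
\begin{equation}\label{hjb}
\max\Big\{\mu V_x+(ar+b)V_r+\frac{\delta^2r}2V_{rr},\;e^{-r}-V_x\Big\}=0.
\end{equation}

\subsection{The barrier}
For $r>0$ let
\[
S(r):=\int_r^\infty y^{-\beta}e^{-\alpha y}\md y .
\]
Then $S''=-(\alpha+\beta/r)S'$, that is, $\mA S=0$. The substitution $y=r+z$
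gives
\begin{equation}\label{m}
m(r):=-\frac{S(r)}{S'(r)}
=\int_0^\infty\Big(1+\frac zr\Big)^{-\beta}e^{-\alpha z}\md z .
\end{equation}
The integrand increases strictly in $r$. By monotone convergence, the
continuous function $m$ increases strictly from $m(0+)=0$ to
$m(\infty)=1/\alpha=\delta^2/(2a)$. We can therefore define
\[
r^*:=\begin{cases}
\text{the unique solution of $m(r)=1$ in $(0,\infty)$}&\text{if }\delta^2>2a,\\
\infty&\text{if }\delta^2\le2a.
\end{cases}
\]
In both cases, $m(r)\le1$ for $0<r\le r^*$. If $r^*=\infty$, all statements
about $r>r^*$ are void.

\subsection{Properties of $u$ and $w$}
The value of one unit of money in hand will turn out to be
\[
u(r):=\begin{cases}
e^{-r}&\text{if }r\le r^*,\\
e^{-r^*}S(r)/S(r^*)&\text{if }r>r^*.
\end{cases}
\]

\begin{Lem}\label{lem:u}
We have $u\in\mathcal C^1(\R_+)$ and $e^{-r}\le u(r)\le e^{-\gamma r}$.
Moreover, $\mA u(r)<0$ for $r\le r^*$ and $\mA u(r)=0$ for $r>r^*$. In
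particular, Lemma \ref{lem:dynkin} applies to $u$.
\end{Lem}

\begin{proof}
The function $u$ is continuous and consists of at most two smooth pieces. The
ratio $-u'/u$ equals $1$ below $r^*$ and $1/m\in(\alpha,1)$ above $r^*$, and
these expressions agree at $r^*$. Hence $u\in\mathcal C^1(\R_+)$ and
$\gamma\le-u'/u\le1$. Integrating from $0$ gives the bounds.

For $r>r^*$, we have $\mA u=0$ because $\mA S=0$. For $0<r\le r^*$, inserting
$1+z/r<e^{z/r}$ into \eqref{m} yields $1\ge m(r)>(\alpha+\beta/r)^{-1}$, so
that
\begin{equation}\label{R}
r<\alpha r+\beta .
\end{equation}
This also holds for $r=0$. Thus
$\mA u(r)=\frac{\delta^2}2(r-\alpha r-\beta)e^{-r}<0$ for $r\le r^*$.
\end{proof}

The value of a future income flowing at rate one will turn out to be
\[
w(r):=\frac2{\delta^2}\int_r^\infty y^{-\beta}e^{-\alpha y}
\int_0^yz^{\beta-1}e^{\alpha z}u(z)\md z\md y .
\]

\begin{Lem}\label{lem:w}
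We have $w\in\mathcal C^2(\R_+)$, $w(\infty)=0$ and $\mA w=-u$. Consequently,
for every stopping time $T$ with values in $[0,\infty]$,
\begin{equation}\label{w}
w(r)=\mE_r\Big[\int_0^Tu(r_t)\md t+w(r_T)\Big].
\end{equation}
\end{Lem}

This is checked by differentiation in Section \ref{app}.

\subsection{The optimal strategy and the value function}
The strategy which spends all available money whenever $r_t\le r^*$, and
nothing at other times, is
\[
C^*_t:=(x+\mu\lambda^t)\one_{[\lambda^t>0]},\qquad
\lambda^t:=\sup\{s\in[0,t):\;r_s\le r^*\},\qquad\sup\emptyset:=0 .
\]
It is non-decreasing and lies between $0$ and $x+\mu t$. For $q\ge0$, we have
$\lambda^t>q$ if and only if the minimum of the path over some interval
$[q+\frac1n,t-\frac1n]$ is at most $r^*$. So $C^*$ is adapted to the filtration
generated by $\{r_t\}$, and it is admissible.

To state the formulas of \cite{em} for $r^*<\infty$, let
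$\rho:=\inf\{t\ge0:\;r_t=r^*\}$ and
\begin{align*}
&\psi_1(r):=\mE_r\Big[\int_0^\rho e^{-r_t}\md t\Big]&&\text{for }r\le r^*,\\
&\phi_1(r):=\mP_r[\rho<\infty],\qquad
\phi_2(r):=\mE_r\big[\rho\,\one_{[\rho<\infty]}\big]&&\text{for }r\ge r^*.
\end{align*}
Derivatives of these functions at $r^*$ are one-sided.

\begin{Thm}[Eisenberg and Mishura]\label{thm}
Let $a,b,\delta,\mu>0$.
\begin{enumerate}
\item[(i)] For all $(r,x)\in\R_+^2$, the strategy $C^*$ is optimal and
\[
V(r,x)=xu(r)+\mu w(r).
\]
\item[(ii)] The function $V$ is continuously differentiable, is twice
continuously differentiable off the line $r=r^*$, and solves \eqref{hjb} on
$\R_+^2$. On that line, $V_{rr}$ may be taken from either side.
\item[(iii)] If $\delta^2\le2a$, then $C^*_t=x+\mu t$ for $t>0$ and
\[
V(r,x)=xe^{-r}+\mu\int_0^\infty\mE_r\big[e^{-r_t}\big]\md t .
\]
If $\delta^2>2a$, then
\[
V(r,x)=\begin{cases}
xe^{-r}+\mu\psi_1(r)+\tilde F&\text{if }r\le r^*,\\[2pt]
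\big(x\phi_1(r)+\mu\phi_2(r)\big)e^{-r^*}+\tilde F\phi_1(r)&\text{if }r\ge r^*,
\end{cases}
\]
where $\tilde F=\mu e^{-r^*}\phi_2'(r^*)-\mu\psi_1'(r^*)$.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) Let $C$ be admissible. Label the units of money by $y\ge0$ in the order of
their arrival. Unit $y$ arrives at time $t_y$ and is spent at time $T_y$, where
\[
t_y:=\frac{(y-x)^+}\mu,\qquad T_y:=\inf\{t\ge0:\;C_t>y\}\in[0,\infty].
\]
Since $C$ is adapted and non-decreasing, $T_y$ is a stopping time, and
$C_t\le x+\mu t$ implies $T_y\ge t_y$. The set $\{y:T_y\le t\}$ lies between
$[0,C_{t+})$ and $[0,C_{t+}]$. Hence, on $\R_+$, the measure $\md C$ is the
image of Lebesgue measure under the right-continuous map $y\mapsto T_y$. By
Tonelli's theorem,
\begin{equation}\label{slice}
V^C(r,x)=\int_0^\infty\mE_r\big[e^{-r_{T_y}}\big]\md y .
\end{equation}
Lemma \ref{lem:u}, together with Lemma \ref{lem:dynkin} at the times $T_y$ and
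$t_y$, gives
\begin{equation}\label{chain}
\mE_r\big[e^{-r_{T_y}}\big]\le\mE_r\big[u(r_{T_y})\big]
=\mE_r\big[u(r_{t_y})\big]+\mE_r\Big[\int_{t_y}^{T_y}\mA u(r_t)\md t\Big]
\le\mE_r\big[u(r_{t_y})\big].
\end{equation}
We integrate over $y$ and use \eqref{w} with $T=\infty$:
\[
V^C(r,x)\le xu(r)+\mu\int_0^\infty\mE_r\big[u(r_t)\big]\md t=xu(r)+\mu w(r).
\]

Now take $C=C^*$. Then $C^*_t>y$ holds if and only if $\lambda^t>t_y$, and
therefore
\[
T_y=\inf\{t>t_y:\;r_t\le r^*\}.
\]
By continuity of the paths, either $T_y=\infty$ or $r_{T_y}\le r^*$. In both
cases, $u(r_{T_y})=e^{-r_{T_y}}$. For $t_y<t<T_y$ we have $r_t>r^*$, so
$\mA u(r_t)=0$. Thus both inequalities in \eqref{chain} are equalities for
every $y$, which proves (i).

\medskip\noindent
(ii) The smoothness of $V$ is that of $u$ and $w$. The two entries of the
maximum in \eqref{hjb} are
\[
\mu u+x\,\mA u+\mu\,\mA w=x\,\mA u\qquad\text{and}\qquad e^{-r}-u .
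\]
By Lemma \ref{lem:u}, both are non-positive, whichever one-sided value of
$u''(r^*)$ is used. The first vanishes for $r>r^*$ and the second for
$r\le r^*$.

\medskip\noindent
(iii) If $\delta^2\le2a$, then $\lambda^t=t$ and $u(r)=e^{-r}$, so the claim
follows from (i) and \eqref{w} with $T=\infty$. Let $\delta^2>2a$. For
$r\le r^*$, the time $\rho$ is finite by Lemma \ref{lem:inf}, and \eqref{w}
with $T=\rho$ reads
\begin{equation}\label{below}
w(r)=\psi_1(r)+w(r^*).
\end{equation}
For $r\ge r^*$, Lemma \ref{lem:dynkin} with $T=\rho$ gives
$u(r)=e^{-r^*}\phi_1(r)$. The Markov property then yields
$\mE_r[u(r_t)\one_{[t<\rho]}]=e^{-r^*}\mP_r[t<\rho<\infty]$. Integrating over
$t$, we obtain from \eqref{w} that
\begin{equation}\label{above}
w(r)=e^{-r^*}\phi_2(r)+w(r^*)\phi_1(r).
\end{equation}
Inserting these identities into (i) gives the asserted formula with
$\tilde F=\mu w(r^*)$. They also show that $\psi_1,\phi_1,\phi_2$ are finite
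and continuously differentiable up to $r^*$, with $\phi_1'(r^*)=-1$.
Differentiating \eqref{below} and \eqref{above} at $r^*$, we find
\[
\psi_1'(r^*)=w'(r^*)=e^{-r^*}\phi_2'(r^*)-w(r^*),
\]
which is the stated expression for $\tilde F$.
\end{proof}

\begin{Rem}
Let $\delta^2>2a$ and $R:=b/(\frac{\delta^2}2-a)$. In \cite[Lemma 2.2]{em}, the
barrier is specified as the level in $[0,R]$ whose hitting probability $\phi_1$
satisfies $-\phi_1'=\phi_1=1$ at that level and $-\phi_1'<\phi_1$ above it.
This is our $r^*$. Indeed, the process $S(r_t)$, started above a level $\ell>0$
and stopped on reaching it, is a bounded martingale. By Lemma \ref{lem:inf},
the hitting probability of $\ell$ is therefore $S(r)/S(\ell)$. Its logarithmic
derivative is $-1/m(r)$, so the two conditions hold exactly for $\ell=r^*$.
Finally, \eqref{R} gives $r^*<\beta/(1-\alpha)=R$.
\end{Rem}

\subsection{The $0$-barrier strategy}
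Let $C^0$ be defined like $C^*$, with $0$ in place of $r^*$. Its suboptimality
is shown in \cite[Proposition 2.9]{em} after a computation of its return
function. It can also be seen directly from \eqref{chain}.

\begin{Prop}
Let $a,b,\delta,\mu>0$. If $0<r<r^*$ and $x>0$, then $V^{C^0}(r,x)<V(r,x)$.
\end{Prop}

\begin{proof}
For $y<x$, we have $t_y=0$, while $T_y$ is the first zero of $\{r_t\}$ and
hence positive. For small $t$, we have $r_t<r^*$ and so $\mA u(r_t)<0$. Thus
the last inequality in \eqref{chain} is strict for all $y\in[0,x)$. Since $V$
is finite, the claim follows from \eqref{slice}.
\end{proof}

\subsection{Conclusion}
For the income $x+\mu t$ and all $a,b,\delta>0$, the consumption problem splits
into copies of one stopping problem, one for each unit of money. This explains
why the value function is affine in $x$ and why the barrier depends neither on
$x$ nor on $\mu$. The distinction between low and high volatility enters only
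through \eqref{m}: the increasing function $m$ reaches the value $1$ if and
only if $\delta^2>2a$.

The argument relies on the fact that spending one unit does not affect the
arrival of later ones. This fails when dividend payments can bring about ruin,
so the proof does not carry over to the Brownian risk model.

\section{Appendix}\label{app}
\subsubsection*{Proof of Lemma \ref{lem:inf}}
Since $\mA e^{-\alpha r}=-\alpha b\,e^{-\alpha r}$, It\^o's formula shows that
$e^{\alpha(bt-r_t)}$ is a positive local martingale. It is therefore a
supermartingale and converges a.s.\ to a finite limit. So $bt-r_t$ is a.s.\
bounded from above, and $r_t\to\infty$. \hfill$\square$

\subsubsection*{Proof of Lemma \ref{lem:dynkin}}
It\^o's formula for a real continuous semimartingale holds in its usual form
whenever $f'$ is locally absolutely continuous, with any Borel version of
$f''$, see \cite[Chapter IV, Theorem 71]{protter}. The same version of the
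formula is used in \cite{eis}. We extend $f$ linearly to the negative half-line
and apply it up to the time
$T_n:=T\wedge n\wedge\inf\{t:\;r_t\ge n\}$. The integrand
$\delta\sqrt{r_t}f'(r_t)$ of the stochastic integral is bounded on $[0,T_n]$,
so
\[
\mE_r\big[f(r_{T_n})\big]=f(r)+\mE_r\Big[\int_0^{T_n}\mA f(r_t)\md t\Big].
\]
As $n\to\infty$, we have $T_n\uparrow T$, and $f(r_{T_n})\to f(r_T)$ a.s.\ by
continuity and Lemma \ref{lem:inf}. Since $f$ is bounded and $\mA f\le0$, we
may use dominated convergence on the left and monotone convergence on the
right. \hfill$\square$

\subsubsection*{Proof of Lemma \ref{lem:w}}
Write $w(r)=\int_r^\infty g(y)\md y$. The substitution $z=\theta y$ gives
\[
g(y)=\frac2{\delta^2}\,y^{-\beta}e^{-\alpha y}
\int_0^yz^{\beta-1}e^{\alpha z}u(z)\md z
=\frac2{\delta^2}\int_0^1\theta^{\beta-1}e^{-\alpha(1-\theta)y}u(\theta y)
\md\theta .
\]
By Lemma \ref{lem:u}, the last expression belongs to $\mathcal C^1(\R_+)$ and
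lies between $0$ and $e^{-\gamma y}/b$. Hence $w$ is finite,
$w\in\mathcal C^2(\R_+)$ and $w(\infty)=0$. Differentiating
$y^\beta e^{\alpha y}g(y)$ with the help of the first expression yields
\[
yg'(y)+(\alpha y+\beta)g(y)=\frac2{\delta^2}\,u(y)
\]
for $y>0$, and by continuity also for $y=0$. As $w'=-g$, this says that
$\mA w=-u\le0$. Lemma \ref{lem:dynkin} now gives \eqref{w}. \hfill$\square$

\end{document}
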